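# Worst-Case Inputs of the Dirichlet Mechanism and Generalized Permutohedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy guarantees for the Dirichlet mechanism require minimizing, over a polytope of inputs, the probability that the output lies in a given set. If this probability is log-concave in the input, then it suffices to test the vertices. We ask which polytopes permit this reduction, and we find the same answer for outputs and for inputs: those whose edges are all parallel to vectors $e_i-e_j$, known as generalized permutohedra. If the output polytope is of this kind, then its probability is log-concave, on inputs bounded away from zero, for all large values of the concentration parameter. For every other output polytope it is eventually not even quasi-concave. If the input polytope is of this kind, then the vertex test is exact for every convex output set once all shape parameters are at least one. For every other input polytope, the test can underestimate the failure probability by an arbitrarily large factor. Two exact examples illustrate the results.

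## I. Introduction

The Dirichlet mechanism of Gohari, Wu, Hale, and Topcu [1] privatizes a probability vector $p$ by releasing a Dirichlet sample with shape parameters $kp$. Its analysis selects a set of outputs on which the privacy loss is bounded. The parameter $\delta$ is then the largest probability, over all admissible inputs, of missing that set. The same optimization appears in recent work on private Markov chain models [2]. In [1] it is reduced to the vertices of the input set, through a lemma asserting that the probability of the event $\{x_i\ge\gamma \text{ for all } i\in W\}$ is log-concave in $p$.

In this paper, we ask what property of the two sets makes such a reduction possible. For additive log-concave noise, convexity is enough, by Prékopa's theorem [3]. The input of the Dirichlet mechanism changes the shape of the noise as well as its location, and we show that convexity is then not enough. The relevant property is that every edge transfers mass between just two coordinates. Polytopes with this property are the generalized permutohedra, or base polytopes of submodular functions. They include all sets defined by bounds on individual entries or on cumulative sums.

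Our main contribution is a dichotomy for output polytopes. The probability of a generalized permutohedron is log-concave on any compact convex set of positive inputs once $k$ is large. The probability of any other polytope fails to be quasi-concave for all large $k$. We show that some lower bound on $k$ is necessary, although our proof does not give an explicit one.

We then prove a second dichotomy, with an explicit threshold, for input polytopes. Here the output set may be any convex set, and the vertex test is valid precisely when the input polytope is a generalized permutohedron.

Earlier results on log-concavity in shape parameters concern the incomplete beta function [4], [5] and normalized moments on the half-line [6]. The multivariate statement in [1, Lemma 2] concerns one family of events, and its printed proof has a gap. It checks the hypothesis of Prékopa's inequality on only some of the required tuples, and it would apply equally to every convex set. Section V gives a half-space for which the conclusion is false. The value of $\delta$ obtained in [1] is unaffected.

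The result closest to ours is discrete. Brändén and Huh [7, Theorems 2.30 and 3.10] proved that the multinomial probability of a set of count vectors is a strongly log-concave polynomial exactly when the set is M-convex, that is, the set of lattice points of an integral generalized permutohedron. See [8] for statistical applications. Our first dichotomy is a continuous counterpart, with two differences. Quasi-concavity of the probability alone forces the combinatorial structure, and the positive statement is false for small $k$. Our proof does not use Lorentzian polynomials.

The main difficulty is that the Hessian of the log-probability has eigenvalues on many exponentially separated scales, and the sign of each must be found. We separate them with a local inclusion–exclusion formula of the kind developed in [9], [10]. We group its terms by critical points, in the spirit of the polytope decompositions of [11]. The second dichotomy combines a theorem of Ball [12], the classical sign-change method for moment inequalities (see [6]), and the idea of pipage rounding [13].

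## II. Preliminaries

### A. Notation

Let $\Delta_n$ be the unit simplex in $\mathbb R^n$, let $\Delta_n^\circ$ be its relative interior, and let
$$\Delta_n^{(\eta)}:=\{p\in\Delta_n \mid p_i\ge\eta\text{ for all }i\}.$$
We write $\mathbf 1$ for the all-ones vector and set $V:=\mathbf 1^\perp$. A *root* is a vector $e_i-e_j$ with $i\neq j$. Products, quotients, and logarithms of vectors are taken entrywise. The digamma function is $\psi$, and the standard normal distribution function is $\mathcal N$. The letters $c,c'$ denote positive constants that may change between occurrences.

An *algebra* is a subspace of $\mathbb R^n$ that contains $\mathbf 1$ and is closed under products. Equivalently, it consists of the vectors that are constant on the blocks of some partition of the coordinates. In particular, a hyperplane is an algebra exactly when it is orthogonal to a root.

### B. Dirichlet Mechanism

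For $\alpha\in(0,\infty)^n$, let $X$ have density proportional to $\prod_i x_i^{\alpha_i-1}$ on $\Delta_n$, and put $P_K(\alpha):=\mathbb P[X\in K]$. The Dirichlet mechanism with parameter $k$ and input $p$ releases $X$ with $\alpha=kp$. For an input polytope $D$ and an output set $K$, the quantity of interest is
$$\delta=1-\min_{p\in D}P_K(kp).$$

The block sums of a Dirichlet vector are Dirichlet, with the block sums of $\alpha$ as parameters. We use this fact in the following form.

**Aggregation property.** If $N$ is an algebra and $h(X)$ depends only on the values $\langle a,X\rangle$ for $a\in N$, then $\mathbb E[h(X)]$ is unchanged when a vector in $N^\perp$ is added to $\alpha$.

Derivatives of probabilities and expectations are taken with respect to $\alpha$. For $v\in V$, let $\xi_v:=\sum_i v_i(\log X_i-\psi(\alpha_i))$. For bounded $h$ and $v,w\in V$, differentiating the density gives
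$$\partial_v\mathbb E[h]=\mathbb E[h\xi_v],\qquad 
\partial_v\partial_w\mathbb E[h]=\mathbb E\Big[h\Big(\xi_v\xi_w-\sum_i v_iw_i\psi'(\alpha_i)\Big)\Big].\tag{1}$$

### C. Generalized Permutohedra

**Definition 1.** A polytope in $\Delta_n$ is a *generalized permutohedron* if each of its edges is parallel to a root.

We use two standard equivalent descriptions [14], [15]. First, the polytope is cut out by inequalities $\sum_{i\in S}x_i\le f(S)$, where $f$ is submodular and equals $0$ on the empty set and $1$ on the full set. Second, its support function is linear on each cone $\{a_{\pi(1)}\ge\dots\ge a_{\pi(n)}\}$, where $\pi$ is a permutation. The second description shows that the class is closed under Hausdorff limits.

For a face $F$, let $N_F$ be the space of vectors $a$ such that $\langle a,\cdot\rangle$ is constant on $F$.

**Lemma 1.** *A full-dimensional polytope $K\subseteq\Delta_n$ is a generalized permutohedron if and only if $N_F$ is an algebra for every face $F$ that meets $\Delta_n^\circ$.*

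*Proof.* The space $N_F^\perp$ is spanned by the edge directions of $F$. If these are roots, then $N_F$ is an algebra.

Conversely, consider an edge of $K\cap\Delta_n^{(\eta)}$ with $\eta>0$. The orthogonal complement of its direction is spanned by some coordinate vectors together with $N_F$, for a face $F$ of $K$ that meets $\Delta_n^\circ$. This hyperplane is an algebra, so the edge is parallel to a root. Now let $\eta\to0$. ∎

## III. Output Polytopes with Log-Concave Probability

Let $K\subseteq\Delta_n$ be a full-dimensional polytope. Write
$$K=\{x\in\Delta_n\mid\langle a_j,x\rangle\le b_j\text{ for all }j\in J\},$$
with one inequality for each facet $F_j$ that meets $\Delta_n^\circ$. If a face $F$ meets $\Delta_n^\circ$, then $N_F$ is spanned by $\mathbf 1$ and the $a_j$ that are tight on $F$.

In Subsections A and B we assume that $K$ is a generalized permutohedron. We study the Hessian
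$$H(v,w):=\partial_v\partial_w\log P_K(\alpha),\qquad v,w\in V,$$
along an arbitrary sequence $\alpha=k_mp_m$ with $k_m\to\infty$ and $p_m\to p\in\Delta_n^\circ$. We pass to subsequences finitely many times and often suppress the index $m$.

### A. Ranking the Facets

Write $\alpha=\mathbf 1+\kappa q$ with $\kappa=k_m-n$, so that $q\to p$. Let $\hat x$ maximize the density over $K$. Comparison with a fixed interior point shows that the entries of $\hat x$ stay bounded away from zero. We may therefore assume that $\hat x\to x^*\in\Delta_n^\circ$, and that the set of constraints tight at $\hat x$ does not depend on $m$. Optimality gives
$$q/\hat x=\lambda\mathbf 1+\sum_{j\in J}\lambda_ja_j,\tag{2}$$
where $\lambda_j\ge0$, and $\lambda_j=0$ unless $j$ is tight at $\hat x$.

Let $\phi(t):=t-1-\log t$, with $\phi(t):=\infty$ for $t\le0$. The density is proportional to $e^{-\Phi}$, where
$$\Phi(x):=\kappa\sum_iq_i\log\frac{\hat x_i}{x_i}
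=\kappa\sum_iq_i\phi\Big(\frac{x_i}{\hat x_i}\Big)+\kappa\sum_j\lambda_j\big(b_j-\langle a_j,x\rangle\big).\tag{3}$$
Define the *cost* of facet $j$ by $R_j:=\min_{F_j}\Phi$. Then $0\le R_j=O(\kappa)$.

After passing to a subsequence, we can divide the facets into classes $0,1,\dots,\bar l$. Class $0$, which may be empty, contains the facets of bounded cost, and we set $R^{(0)}:=1$. For $l\ge1$, the costs in class $l$ are asymptotically equivalent to a sequence $R^{(l)}\to\infty$, and
$$\lim R^{(l-1)}/R^{(l)}<1.\tag{4}$$
We may also arrange that each ratio $R^{(l)}/\kappa$ either is constant or tends to zero.

Let $N^l$ be the span of $\mathbf 1$ and the normals $a_j$ in classes at most $l$, with $N^{-1}:=\mathbb R\mathbf 1$. Put
$$V^l:=N^l\cap(N^{l-1})^\perp,\qquad V^\infty:=(N^{\bar l})^\perp.$$
These spaces form an orthogonal decomposition of $V$ that does not depend on $m$.

We next rescale the problem to the level of one class. Fix $l$, and let $R:=R^{(l)}$ and $s:=\sqrt{R/\kappa}$. We may assume that the limits
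$$\beta_j:=\lim\frac{b_j-\langle a_j,\hat x\rangle}{s},\qquad \nu_j:=\lim\frac{\lambda_j}{s}$$
exist in $[0,\infty]$. Let $J':=\{j\mid\beta_j<\infty\}$.

There is a point $\bar x\in\hat x+V$ with $\bar x=\hat x+o(s)$ and $b_j-\langle a_j,\bar x\rangle=s\beta_j$ for every $j\in J'$. If $s$ is constant, take $\bar x=x^*$. If $s\to0$, then every $j\in J'$ is tight at $x^*$. The vectors $((b_j-\langle a_j,\hat x\rangle)/s)_{j\in J'}$ and their limit then lie in the image of the linear map $y\mapsto(\langle a_j,y\rangle)_{j\in J'}$ on $V$. A right inverse of this map supplies the correction.

We use the coordinates $x=\bar x+sy$ and identify sets with their images in these coordinates. The constraints in $J'$ define a polyhedron
$$T:=\{y\in V\mid\langle a_j,y\rangle\le\beta_j\text{ for all }j\in J'\}$$
that contains $0$ and does not depend on $m$. For $I\subseteq J'$, let $T_I$ be the face of $T$ on which all constraints in $I$ are tight.

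Let $F_*$ be the face of $K$ on which all constraints with $\nu_j=\infty$ are tight. It contains $\hat x$. Let $J_*$ be the set of all constraints tight on $F_*$, so that $\beta_j=0$ for $j\in J_*$. Define
$$C:=\{y\in V\mid\langle a_j,y\rangle\le0,\ j\in J_*\},\qquad 
L:=\{y\in V\mid\langle a_j,y\rangle=0,\ j\in J_*\}.$$
Taking the coordinates of a relative interior point of $F_*$, for any one value of $m$, gives a point $y^\circ\in T\cap L$ at which all constraints in $J'\setminus J_*$ are strict.

By (3), we have $\Phi=R(\Lambda_m+G_m)$, where
$$\Lambda_m:=-\sum_{\nu_j=\infty}\frac{\lambda_j}{s}\langle a_j,y\rangle,\qquad
G_m:=Q_m-\sum_{\nu_j<\infty}\frac{\lambda_j}{s}\langle a_j,y\rangle,\qquad
Q_m:=\frac1{s^2}\sum_iq_i\phi\Big(\frac{x_i}{\hat x_i}\Big).$$
Whenever $y_m\to y$, we have $G_m(y_m)\to G(y):=Q(y)-\sum_{\nu_j<\infty}\nu_j\langle a_j,y\rangle$, where
$$Q(y):=\begin{cases}\frac12\sum_ip_i(y_i/x_i^*)^2&\text{if }s\to0,\\[2pt] s^{-2}\sum_ip_i\,\phi(1+sy_i/x_i^*)&\text{if $s$ is constant.}\end{cases}$$
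The function $G$ is smooth and strictly convex on the open set $\{G<\infty\}$, and it has compact sublevel sets. It is nonnegative on $T$ and vanishes at $0$. On any compact subset of $\{G<\infty\}$, the positivity constraints and the constraints outside $J'$ are strict for large $m$, so $K$ and $T$ coincide there.

The elementary bounds $\phi(t)\ge c(t-1)^2$ for bounded $t$ and $|\log t|\le c(\sqrt{\phi(t)}+\phi(t))$ give
$$G_m\ge c(|y|^2+Q_m)-c',\qquad |\log(x/\hat x)|\le cs(1+Q_m).\tag{5}$$

Set $r_I:=\inf_{T_I\cap L}G$, with $\inf\emptyset=\infty$. The next lemma is a form of Laplace's method, proved in the Appendix.

**Lemma 2.** *Let $\mu_m$ be the law of $(X-\bar x)/s$, restricted to $C$ and multiplied by a suitable positive constant depending on $m$.*

*(a) The ratio $R_j/R$ tends to $r_{\{j\}}$ if $j\in J'$, and to $\infty$ otherwise.*

*(b) If $l\ge1$, then for closed $A\subseteq V$ and open $O\subseteq V$,*
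$$\limsup\frac1R\log\int_A(1+Q_m)^2d\mu_m\le-\inf_{A\cap L}G,\qquad
\liminf\frac1R\log\mu_m(O)\ge-\inf_{O\cap L}G.$$

*(c) If $l=0$, then conditionally on $X\in K$, the first and second moments of $\sqrt\kappa\log(X/\hat x)$ converge to those of $Z/x^*$, where $Z$ has density proportional to $e^{-G}$ on $T\cap L$.*

### B. Bounding the Hessian

We need two auxiliary facts, whose proofs are also in the Appendix. The first is a variant of the formulas in [9], [10]. Let $A_I$ denote the set of points that violate every constraint in $I$.

**Lemma 3.** *Let $T$ be any polyhedron given by finitely many inequalities, and let $B$ be a compact convex set that meets $T$. Then, on $B$,*
$$1_T=\sum_{I:\ T_I\cap B\neq\emptyset}(-1)^{|I|}1_{A_I}.$$

The second is a case of the Brascamp–Lieb variance inequality [16], with its equality condition.

**Lemma 4.** *Let $L$ be a subspace of a Euclidean space with inner product $(\cdot,\cdot)$. Let $Z$ be a Gaussian vector in $L$ with any mean and identity covariance on $L$, conditioned on a closed convex set $S$ with nonempty interior in $L$. Then $\operatorname{Var}[(u,Z)]\le(u,u)$ for every vector $u$, and equality implies $S+\mathbb Ru=S$.*

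We first treat the two extreme pieces of the decomposition of $V$.

**Lemma 5.** *If $v\in V^\infty$, then $H(v,\cdot)=0$. On $V^0$, the form $\kappa H$ converges to a negative definite form.*

*Proof.* Apply Lemma 3 to the original constraints in $J$ with $B=\Delta_n^{(\eta)}$, and let $\eta\to0$. This writes $1_K$ on $\Delta_n^\circ$ as a signed sum of indicators, each determined by an algebra $N_F\subseteq N^{\bar l}$. The aggregation property gives the first claim.

For the second, rescale at $l=0$ and take a nonzero $v\in V^0$. Put $(y,y'):=\sum_ip_iy_iy_i'/(x_i^*)^2$ and $u:=x^*v/p$. By (1) and Lemma 2(c),
$$\kappa H(v,v)=\kappa\operatorname{Var}[\xi_v\mid K]-\kappa\sum_iv_i^2\psi'(\alpha_i)\ \longrightarrow\ \operatorname{Var}[(u,Z)]-(u,u).$$
By Lemma 4, the limit is negative unless $T\cap L$ is invariant under $\mathbb Ru$. In that case $u$ is orthogonal to $\mathbf 1$ and to every $a_j$ with $j\in J'$. Class $0$ is contained in $J'$ by Lemma 2(a), so $\langle u,v\rangle=0$. This is impossible, because $\langle u,v\rangle=\sum_ix_i^*v_i^2/p_i>0$. ∎

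The next lemma is the central step.

**Lemma 6.** *Let $l\ge1$ and $R=R^{(l)}$. Uniformly over unit vectors $v\in V^l$ and $w\in V$,*
$$\kappa|H(v,w)|\le e^{-R+o(R)},\qquad \kappa H(v,v)\le-e^{-R+o(R)}.$$

*Proof.* Rescale at level $l$. By Lemma 2(a), the classes below $l$ consist of the $j\in J'$ with $r_{\{j\}}<1$, and class $l$ consists of those with $r_{\{j\}}=1$. Applying Lemma 2(b) to $T$, and to small neighborhoods of $ty^\circ$ as $t\downarrow0$, gives
$$\mu_m(K)=e^{o(R)},\qquad \mathbb E[1+Q_m\mid K]=e^{o(R)}.\tag{6}$$

*Step 1: Decomposing the event.* Choose $\varepsilon>0$ so that no $r_I$ lies in $(1,1+\varepsilon]$. Let $B$ be a compact convex neighborhood in $V$ of $\{y\in L\mid G(y)\le1+\varepsilon\}$. We take it small enough that $G<\infty$ on $B$ and that $T_I$ meets $B$ exactly when $r_I\le1$. By Lemma 3, for large $m$,
$$1_K=\sum_{I:\ r_I\le1}(-1)^{|I|}1_{C\cap A_I}+h,\tag{7}$$
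where $h$ is uniformly bounded and vanishes outside $C\setminus B$. Lemma 2(b) gives
$$\int|h|(1+Q_m)^2d\mu_m\le e^{-(1+\varepsilon)R+o(R)}.\tag{8}$$

Group the terms of (7) according to the minimizer $z$ of $G$ on $T_I\cap L$. Let $J_z\supseteq J_*$ be the set of constraints tight at $z$, and let $N_z$ be the span of $\mathbf 1$ and their normals. For large $m$, the point $\bar x+sz$ lies in $K\cap\Delta_n^\circ$ and has tight set $J_z$. Hence $N_z$ is an algebra by Lemma 1. It determines every term in the group of $z$.

Call $z$ *inert* if $N_z\subseteq N^{l-1}$, and *active* otherwise. By aggregation, the expectation of an inert group is constant along $V^l$. Every $z$ with $G(z)<1$ is inert.

*Step 2: Identifying the active groups.* Let $z$ be active, so that $G(z)=1$. The tangent cone
$$C_z:=\{u\in V\mid\langle a_j,u\rangle\le0\text{ for all }j\in J_z\}$$
has lineality space $N_z^\perp\subseteq L$. The derivative of $G$ at $z$ vanishes on this space, by minimality of $z$. We consider the extreme rays of $C_z$ modulo $N_z^\perp$, and call a ray with direction $u$ *descending* if $u\in L$ and $\langle\nabla G(z),u\rangle<0$.

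A descending ray exists. Indeed, $C_z\cap L$ is a face of $C_z$ that contains $-z$, and $G(0)<G(z)$.

If $u$ is descending, then moving from $z$ along $u$ shows that $r_{\{j\}}<1$ for each $j$ in
$$J_z^-:=\{j\in J_z\mid\langle a_j,u\rangle=0\}.$$
Since the ray is extreme, these normals and $\mathbf 1$ span $N_z\cap u^\perp$. Therefore
$$N_z\cap u^\perp\subseteq N^{l-1}.\tag{9}$$
Two distinct descending rays would place two distinct hyperplanes of $N_z$ inside $N^{l-1}$, making $z$ inert. So there is exactly one. The space $N_z^\perp+\mathbb Ru$ is the direction space of a face of $K$ and is thus spanned by roots. We may therefore represent the ray by a root $u=u_z$.

A set $I\subseteq J_z$ belongs to the group of $z$ exactly when the face of $C_z\cap L$ that it defines omits $u$. This means $I\not\subseteq J_z^-$. Since $J_*\subseteq J_z^-$, the group sums to
$$1_C\Big(\prod_{j\in J_z}(1-1_{A_{\{j\}}})-\prod_{j\in J_z^-}(1-1_{A_{\{j\}}})\Big)=-1_{E_z}.$$
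Here $E_z$ is the set of points that satisfy all constraints in $J_z^-$ and violate at least one in $J_z\setminus J_z^-$. Thus all active groups have the same sign.

*Step 3: Estimating an active group.* Take $y\in\overline{E_z}\cap L$, and let $t\ge0$ be the least number with $y+tu-z\in C_z$. Some constraint in $J_z\setminus J_z^-$ is tight at $y+tu$, so $y+tu-z$ lies in a face of $C_z\cap L$ with no descending ray. Hence
$$\langle\nabla G(z),y-z\rangle\ge-t\langle\nabla G(z),u\rangle\ge0.$$
By strict convexity, $G(y)>1$ unless $y=z$.

On the other hand, for small $t>0$ the point $z-tu+t^2(y^\circ-z)$ lies in $L$, satisfies the constraints in $J_z^-\setminus J_*$ strictly, and violates those in $J_z\setminus J_z^-$. Lemma 2(b) now yields
$$\mu_m(E_z)=e^{-R+o(R)},\qquad\int_{E_z}(1+Q_m)^2d\mu_m=e^{-R+o(R)}.\tag{10}$$
It also shows that any fixed neighborhood of $z$ carries a fraction $1-o(1)$ of the mass of $E_z$.

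Write $u=e_i-e_{i'}$. Since $\Lambda_m(u)=0$, the first expression in (3) gives
$$\langle\nabla G_m(y),u\rangle=-\frac1s\Big(\frac{q_i}{x_i}-\frac{q_{i'}}{x_{i'}}\Big).$$
The gradients of the convex functions $G_m$ converge uniformly near $z$, so the left side is at most $-c$ there. The two quotients are bounded above and below, and
$$\xi_u=\log\frac{x_i}{q_i}-\log\frac{x_{i'}}{q_{i'}}+O(1/\kappa).$$
It follows that $\xi_u\le-cs$ near $z$. Since $\kappa s^2=R\to\infty$, formula (1) gives
$$\kappa\,\partial_u^2\,\mathbb P[E_z]\ge(cR-c')\,\mathbb P[E_z]\ge\mathbb P[E_z]\tag{11}$$
for large $m$. Here and below, $E_z$ and $h$ are held fixed on the simplex while $\alpha$ varies.

*Step 4: Summing the groups.* Let $v\in V^l$ be a unit vector and put $\tilde h:=h-\sum_{z\text{ active}}1_{E_z}$. By Steps 1 and 2, $\partial_vP_K=\partial_v\mathbb E[\tilde h]$ identically in $\alpha$. Therefore
$$H(v,w)=\frac1{P_K}\mathbb E\Big[\tilde h\Big(\xi_v\big(\xi_w-\mathbb E[\xi_w\mid K]\big)-\sum_iv_iw_i\psi'(\alpha_i)\Big)\Big].$$

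By (2), the vector $q/\hat x$ belongs to the algebra of the smallest face containing $\hat x$, and this algebra lies in $N^0$. So $\log(q/\hat x)$ also lies in $N^0$ and is orthogonal to $v$. Thus $\xi_v=\langle v,\log(X/\hat x)\rangle+O(1/\kappa)$. By (5) and (6),
$$|\xi_v|\le cs(1+Q_m),\qquad \big|\xi_w-\mathbb E[\xi_w\mid K]\big|\le s(1+Q_m)e^{o(R)}.$$
Together with (6), (8), and (10), this proves the first bound.

By (9), we have $v\in\theta_z(v)u_z+N_z^\perp$ for each active $z$, where $\theta_z$ is a linear functional on $V^l$. Aggregation gives $\partial_v^2\mathbb P[E_z]=\theta_z(v)^2\partial_{u_z}^2\mathbb P[E_z]$. Using (6), (8), (10), and (11), we obtain
$$\kappa H(v,v)\le\frac{\kappa\,\partial_v^2P_K}{P_K}\le-e^{-R+o(R)}\sum_{z\text{ active}}\theta_z(v)^2+e^{-(1+\varepsilon)R+o(R)}.$$

It remains to show that the sum is positive definite on $V^l$. If it vanishes at $v$, then $v\perp N_z$ for every $z$, active or inert. Each facet $j$ in class $l$ is tight at the minimizer for $I=\{j\}$. Hence $v\perp N^l$, which forces $v=0$. The sum does not depend on $m$, so the second bound follows. ∎

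### C. Failure of Quasi-Concavity

We now consider the remaining polytopes. The obstruction is that the covariance of the noise across a face changes as the input moves along that face.

**Lemma 7.** *If $K$ is not a generalized permutohedron, then there is an $\eta>0$ such that, for all large $k$, the function $p\mapsto P_K(kp)$ is not quasi-concave on $\Delta_n^{(\eta)}$.*

*Proof.* By Lemma 1, some face $F$ meets $\Delta_n^\circ$ while $N_F$ is not an algebra. Choose such an $F$ of maximal dimension. Then $F\ne K$, and there is a $v\in N_F^\perp$ for which the quadratic form $a\mapsto\langle v,a^2\rangle$ is nonzero on $N_F$.

If $F'\supset F$ is a face of dimension $\dim F+1$, then $N_{F'}$ is an algebra and a hyperplane of $N_F$. The form vanishes on it. A nonzero quadratic form vanishes on at most two hyperplanes, and the number of such faces $F'$ is at least the codimension of $F$. Two cases remain:

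1. $F$ is a facet with normal $a$, and $\langle v,a^2\rangle\ne0$.
2. $F$ has codimension two and lies in two facets with normals $a,a'$, where $\langle v,a^2\rangle=\langle v,a'^2\rangle=0$ and $\langle v,aa'\rangle\ne0$.

Let $z$ be a relative interior point of $F$, and put $z_t:=z+tv$ for small $|t|$. Consider the inputs $p=z_t+y/\sqrt k$ with $y\in V$. By the central limit theorem, $\sqrt k(X-p)$ converges to a centered Gaussian vector with covariance $\operatorname{diag}(z_t)-z_tz_t^T$. For $a,a'\in N_F$, the limiting covariance of the corresponding linear functionals is affine in $t$, with slope $\langle v,aa'\rangle$. Only the facets containing $F$ affect the limit of $P_K(kp)$.

In the first case, after affine changes of variables, the limit is $\mathcal N(y_1/\sqrt t)$, with $y_1\in\mathbb R$ and $t$ in an open interval of positive numbers. Its superlevel set $\{y_1\ge\sqrt t\}$ is not convex.

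In the second case, after affine changes of variables, the limit is the standard bivariate normal distribution function at $(y_1,y_2)$ with correlation $t$. Here $t$ ranges over an open subinterval of $(-1,1)$. Restrict to $y_1=y_2=y$. The derivative in $t$ is the bivariate density [17], so the level curves satisfy $y'(t)=-g(y,t)$, where
$$g(y,t):=\frac{\exp\big(y^2/2-y^2/(1+t)\big)}{2\sqrt{2\pi(1-t^2)}\ \mathcal N\big(y\sqrt{(1-t)/(1+t)}\big)}.$$
Consequently $y''=-g\,(\partial_t\log g-g\,\partial_y\log g)$. For fixed $t$ and $y\to\infty$,
$$\partial_t\log g=\frac{y^2}{(1+t)^2}+O(1),\qquad g\,\partial_y\log g\to0.$$
So some level curve is locally strictly concave, and the superlevel set above it is not convex.

In both cases there are three collinear parameter values at which the limit is strictly smallest at the middle one. These strict inequalities persist for all large $k$. The corresponding inputs are collinear and converge to points of $\Delta_n^\circ$. ∎

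Combining the lemmas gives the first dichotomy.

**Theorem 1.** *Let $K\subseteq\Delta_n$ be a full-dimensional polytope.*

1. *If $K$ is a generalized permutohedron, then for every $\eta>0$ there is a $k_0$ such that $p\mapsto P_K(kp)$ is log-concave on $\Delta_n^{(\eta)}$ for all $k\ge k_0$.*
2. *Otherwise, there are $\eta>0$ and $k_0$ such that $p\mapsto P_K(kp)$ is not quasi-concave on $\Delta_n^{(\eta)}$ for any $k\ge k_0$.*

*Proof.* The second statement is Lemma 7. Suppose that the first fails. Then there are $k_m\to\infty$ and a convergent sequence $p_m\in\Delta_n^{(\eta)}$ at which $H$ is never negative semidefinite. Apply Subsections A and B to this sequence.

By Lemmas 5 and 6, for large $m$ the form $H$ annihilates $V^\infty$ and is negative definite on each of $V^0,\dots,V^{\bar l}$. For $l'<l$ and unit vectors $v\in V^l$, $w\in V^{l'}$, the same lemmas and (4) give, uniformly,
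$$\frac{H(v,w)^2}{H(v,v)H(w,w)}\le\exp\big(-R^{(l)}+R^{(l')}+o(R^{(l)})\big)\longrightarrow0.$$
Thus $H$ is negative semidefinite for large $m$ in the subsequence, a contradiction. ∎

*Remark.* The event $\{x_i\ge\gamma\text{ for all }i\in W\}$ is a generalized permutohedron. After merging the coordinates outside $W$, Theorem 1 gives [1, Lemma 2] for large $k$. The vertex formula for that particular event holds for every $k$, for a simpler reason. Moving input mass from outside $W$ into $W$ can only increase the probability, as one sees by splitting that mass off as a separate coordinate.

## IV. Input Polytopes with a Worst Case at a Vertex

We now allow the output set to be any closed convex set. Log-concavity then survives in the directions of the roots, with no asymptotic assumption.

**Lemma 8.** *For every nonempty closed convex $K\subseteq\Delta_n$, the function $P_K$ is log-concave on every segment in $[1,\infty)^n$ that is parallel to a root.*

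*Proof.* Let $\alpha=(a,\omega-a,\alpha_3,\dots,\alpha_n)$, where only $a$ varies. Let $Y_i$ be independent gamma variables with shapes $\alpha_i$. Then $P_K$ is the probability that $Y$ lies in the cone over $K$. It is the limit, as $M\to\infty$, of $\mathbb E[w(Y)]$, where
$$w(y):=\exp\big(-M\operatorname{dist}(y,\operatorname{cone}K)\big).$$
It suffices to treat this positive log-concave weight.

On the closed positive quadrant, put $f(y_1,y_2):=e^{-y_1-y_2}\,\mathbb E[w(y_1,y_2,Y_3,\dots,Y_n)]$, and put $f:=0$ elsewhere. By the theorems of Prékopa and Ball, stated in the Appendix, $f$ is log-concave and
$$g(u):=\Big(\frac1{\Gamma(\omega)}\int_0^\infty r^{\omega-1}f(ru,r(1-u))\,dr\Big)^{-1/\omega}$$
is positive and convex on $[0,1]$. A change of variables gives $\mathbb E[w(Y)]=\mathbb E[g(U)^{-\omega}]$, where $U\sim\mathrm{Beta}(a,\omega-a)$.

For an affine function $\ell(u)=\ell_1u+\ell_2(1-u)$ with $\ell_1,\ell_2>0$, the same change of variables gives
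$$\mathbb E[\ell(U)^{-\omega}]=\ell_1^{-a}\ell_2^{-(\omega-a)},$$
which is log-affine in $a$. Given $a_0<a_1<a_2$, choose $\ell_1,\ell_2$ so that the two expectations agree at $a_0$ and $a_2$. Let $h:=g^{-\omega}-\ell^{-\omega}$, $t:=u/(1-u)$, and $d\sigma:=u^{-1}(1-u)^{\omega-1}du$. Then
$$\int h\,t^{a_0}d\sigma=\int h\,t^{a_2}d\sigma=0,$$
and we must show that $\int h\,t^{a_1}d\sigma\ge0$.

Assume $h\not\equiv0$. By convexity of $g$, the set $\{h>0\}$ corresponds to an interval $t_1<t<t_2$. It is neither empty nor all of $(0,\infty)$. If it had only one endpoint $t_*$ in $(0,\infty)$, then $h\,(t^{a_2}-t_*^{a_2-a_0}t^{a_0})$ would have constant sign and zero integral, which is impossible. Hence $0<t_1<t_2<\infty$.

Choose $A,B$ so that $t^{a_1}-At^{a_0}-Bt^{a_2}$ vanishes at $t_1$ and $t_2$. After division by $t^{a_0}$, this function is strictly concave in $t^{a_2-a_0}$. It is therefore positive on $(t_1,t_2)$ and nonpositive elsewhere. Its product with $h$ is nonnegative, and integrating that product completes the proof. ∎

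**Theorem 2.** *Let $\eta>0$, and let $D\subseteq\Delta_n^{(\eta)}$ be a polytope of any dimension.*

1. *If $D$ is a generalized permutohedron and $k\ge1/\eta$, then for every closed convex $K\subseteq\Delta_n$, the minimum of $P_K(kp)$ over $D$ is attained at a vertex.*
2. *Otherwise, for every $M>0$ and all large $k$, there is a half-space $K$, depending on $k$, such that*
$$\max_{p\in D}\big(1-P_K(kp)\big)>M\max_{p\text{ a vertex of }D}\big(1-P_K(kp)\big).$$

*Proof.* For the first statement, choose a minimizer lying in a face of least possible dimension. If this face is not a vertex, then its direction space contains a root. Consider the maximal segment in the face through the minimizer in that direction. By Lemma 8, one of its endpoints is also a minimizer. That endpoint lies in a smaller face, a contradiction.

For the second statement, let $[p^0,p^1]$ be an edge whose direction $v:=p^1-p^0$ is not parallel to a root. Then $v^\perp$ is not an algebra, so the form $a\mapsto\langle v,a^2\rangle$ is nonzero on $v^\perp$. The vectors $a$ whose set of maximizers over $D$ is exactly this edge form a nonempty open subset of $v^\perp$. Choose one with $\langle v,a^2\rangle\ne0$. Adding a multiple of $\mathbf 1$ preserves both properties, so we may assume that $\langle a,\cdot\rangle=0$ on the edge.

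The numbers $\sigma_i:=\langle a^2,p^i\rangle^{1/2}$, for $i=0,1$, are positive and distinct. Given $\tau>0$, choose $d\in\mathbb R^n$ with $\langle d,p^i\rangle=\tau\sigma_i$ for $i=0,1$, and set
$$K:=\{x\mid\sqrt k\,\langle a,x\rangle\le\langle d,x\rangle\}.$$
By the central limit theorem, the failure probability tends to $\mathcal N(-\tau)$ at $p^0$ and $p^1$. It tends to zero at every other vertex. At the midpoint of the edge it tends to $\mathcal N(-\theta\tau)$, where
$$\theta:=\frac{(\sigma_0+\sigma_1)/2}{\sqrt{(\sigma_0^2+\sigma_1^2)/2}}<1.$$
The ratio $\mathcal N(-\theta\tau)/\mathcal N(-\tau)$ exceeds $M$ for large $\tau$. ∎

*Remark.* The privacy loss between two inputs that differ in entries $i$ and $j$ depends on the output only through $x_i/x_j$. A natural output set is therefore $\{x\mid x_i\le\rho x_j\text{ for all }i,j\}$, with $\rho>1$. For $n\ge3$ its facet normals take three values, so it is not a generalized permutohedron. By Theorem 1, its probability is not quasi-concave for large $k$. By Theorem 2, its worst case over $\Delta_n^{(\eta)}$ is nevertheless attained at a vertex whenever $k\eta\ge1$.

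## V. Examples

Our first example shows that quasi-concavity can fail at a moderate value of $k$, with all shape parameters at least one. Take $n=4$, $k=28$, and $K=\{x_1\le x_2+2x_3\}$. A gamma variable of shape $2$ exceeds $t$ with probability $(1+t)e^{-t}$. For $\alpha_1=2$, it follows that
$$1-P_K(\alpha)=2^{-\alpha_2}3^{-\alpha_3}\Big(1+\frac{\alpha_2}2+\frac{2\alpha_3}3\Big).$$
Table I evaluates this at the endpoints and midpoint of a segment. The midpoint is the worst of the three.

| $\alpha=kp$ | Failure probability, divided by $13\cdot2^{-16}3^{-6}$ |
|---|---|
| $(2,8,11,7)$ | $9472/9477$ |
| $(2,16,6,4)$ | $1$ |
| $(2,24,1,1)$ | $9963/9984$ |

*Table I. A half-space whose probability is not quasi-concave.*

Our second example shows that Theorem 1 needs a lower bound on $k$. Let $K\subseteq\Delta_4$ be defined by $x_i\le2/3$ for all $i$, and by $x_i+x_j\le5/6$ for $i\in\{1,2\}$ and $j\in\{3,4\}$. Assigning the value $1$ to all other nonempty sets extends these bounds to a submodular function. So $K$ is a generalized permutohedron.

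Let $k\to0$. The Dirichlet moment formula shows that, for integers $a,b\ge1$,
$$k^{-1}\mathbb E[X_i^aX_j^b]\to p_ip_j\int_0^1t^a(1-t)^b\frac{dt}{t(1-t)}\qquad(i\ne j),$$
while monomials in three or more variables have expectation $O(k^2)$. Apply the method of moments to the law of $X$ weighted by $k^{-1}\sum_{i<j}x_ix_j$. It follows that, away from the vertices of the simplex, $k^{-1}$ times the law of $X$ converges to the measure with density $p_ip_j/(t(1-t))$ on each edge $[e_i,e_j]$.

The set $K$ meets the edges only in the middle thirds of $[e_1,e_2]$ and $[e_3,e_4]$, and its defining inequalities are strict inside those intervals. Hence
$$k^{-1}P_K(kp)\to(2\log2)(p_1p_2+p_3p_4).$$
Along $p=(t,t,\frac12-t,\frac12-t)$, this limit has a strict minimum at $t=1/4$. Thus $P_K(kp)$ is not quasi-concave for small $k$.

## VI. Conclusion

We determined which polytopes allow the worst-case input of the Dirichlet mechanism to be found at a vertex. On the output side, generalized permutohedra are exactly the polytopes whose probability is eventually log-concave, or even eventually quasi-concave. On the input side, they are exactly the polytopes for which the vertex test works for all convex events and all $k\ge1/\eta$.

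The threshold in Theorem 1 comes from a compactness argument and may depend on both $K$ and $\eta$. We do not know whether the condition $k\eta\ge1$ of Theorem 2 suffices there as well.

## Appendix

We use the following two published results.

**Theorem 3** (Prékopa [3]). *If $f(x,y)$ is log-concave, then $x\mapsto\int f(x,y)\,dy$ is log-concave.*

**Theorem 4** (Ball [12]; for this form see [18, Section 2.5]). *Let $f$ be an integrable log-concave function on $\mathbb R^d$ with $f(0)>0$, and let $\omega\ge1$. Then*
$$y\mapsto\Big(\int_0^\infty r^{\omega-1}f(ry)\,dr\Big)^{-1/\omega}$$
*is a convex function with values in $[0,\infty]$.*

### A. Proof of Lemma 2

Suppose that $y\in C$ and that $\langle a_j,y\rangle=0$ whenever $\nu_j=\infty$. A short step in direction $y$ from a relative interior point of $F_*$ stays in $F_*$, so $y\in L$. By compactness and homogeneity, there are numbers $M_m\to\infty$ such that
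$$\Lambda_m(y)\ge M_m\operatorname{dist}(y,L)\qquad\text{for all }y\in C.\tag{12}$$

(a) If $j\in J'$ and $r_{\{j\}}<\infty$, then the minimizer of $G$ on $T_{\{j\}}\cap L$ represents a point of $F_j$ for large $m$. Hence $\limsup R_j/R\le r_{\{j\}}$.

Conversely, suppose that $R_j/R$ has a finite limit along a subsequence. By (5) and (12), the corresponding minimizers $y_m$ are bounded and approach $L$. Boundedness implies $j\in J'$. Every limit point of $y_m$ lies in $T_{\{j\}}\cap L$, and $R_j/R\ge G_m(y_m)$. So the limit is at least $r_{\{j\}}$.

(b) Write $y=y'+y''$ with $y'\in L$ and $y''\in C\cap L^\perp$. We choose the normalization so that
$$d\mu_m=e^{-RG_m(y'+y'')}\,dy'\,\tau_m(dy''),$$
where $\tau_m$ is the probability measure on $C\cap L^\perp$ with density proportional to $e^{-R\Lambda_m}$. Lebesgue measure on a zero-dimensional space means a point mass.

By homogeneity, $R\Lambda_m$ has under $\tau_m$ a gamma distribution of shape $\dim V-\dim L$, or is zero if $L=V$. With $\rho_m:=M_m^{-1/2}$, inequality (12) gives
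$$\tau_m(|y''|>\rho_m)\le c\,e^{-R\sqrt{M_m}/2}.\tag{13}$$
By (5), the functions $G_m$ are uniformly bounded below and
$$(1+Q_m)^2e^{-G_m}\le c\,e^{-c'|y|^2}.\tag{14}$$
Consequently,
$$\int_A(1+Q_m)^2d\mu_m\le c\exp\Big(-(R-1)\inf_{A\cap\{|y''|\le\rho_m\}}G_m\Big)+c\,e^{c'R-R\sqrt{M_m}/2}.$$
The compactness argument in part (a) shows that the lower limit of this infimum is at least $\inf_{A\cap L}G$. This proves the upper bound. For the lower bound, integrate over a small product neighborhood of any point of $O\cap L$ at which $G$ is finite, and use (13) and the local uniform convergence of $G_m$.

(c) Here $R=1$ and $s=\kappa^{-1/2}$. By (13) and (14), the region $|y''|>\rho_m$ contributes nothing in the limit. Because $y^\circ$ exists, the set $T\cap L$ has nonempty interior in $L$, and almost no $y'\in L$ makes a constraint in $J'\setminus J_*$ tight. For every other $y'$, uniformly over $y''\in C\cap L^\perp$ with $|y''|\le\rho_m$,
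$$1_K\to1_T(y'),\qquad G_m\to G(y'),\qquad\sqrt\kappa\log(x/\hat x)\to y'/x^*.$$
Dominated convergence applies by (5) and (14). ∎

### B. Proof of Lemma 3

At a point of $T$, only $I=\emptyset$ contributes. Let $y\in B\setminus T$, and let $U$ be the union of the compact convex sets $T_{\{j\}}\cap B$ over the constraints $j$ violated by $y$. The sum at $y$ is one minus the Euler characteristic of the nerve of this cover. By the nerve theorem, it suffices to show that $U$ is contractible.

We claim that $U$ consists of the first points of $T\cap B$ on rays from $y$. If $z\in T_{\{j\}}\cap B$ and $y$ violates $j$, then all of $[y,z)$ violates $j$. Conversely, if $z$ is a first point, then $[y,z)$ lies in $B\setminus T$. Some constraint is then tight at $z$ and violated by $y$.

Choose a hyperplane that strictly separates $y$ from $T\cap B$. Central projection from $y$ onto this hyperplane maps the compact set $U$ continuously and bijectively onto the image of $T\cap B$. That image is nonempty and convex, so $U$ is contractible. ∎

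### C. Proof of Lemma 4

Projecting $u$ onto $L$ preserves the variance and strictly decreases $(u,u)$ unless $u\in L$. So we may assume that $u$ is a unit vector in $L$.

The variable $t=(u,Z)$ has a density $f(t)$ proportional to $g(t)e^{-(t-t_0)^2/2}$, where $g(t)\le1$ is the Gaussian measure of the corresponding slice of $S$. The function $g$ is log-concave by Theorem 3. Let $t_-,t_+$ be the endpoints of its support, and let $\bar t$ be the mean of $t$. Integration by parts gives
$$1=\big[(t-\bar t)f(t)\big]_{t_-}^{t_+}+\operatorname{Var}[t]+\operatorname{Cov}\big[t,-(\log g)'(t)\big].$$
The first term is nonnegative. So is the last, because $-(\log g)'$ is nondecreasing. This proves the inequality.

If equality holds, then the covariance vanishes, so $\log g$ is affine on $(t_-,t_+)$. The boundary term also vanishes, so this interval is all of $\mathbb R$. Since $g$ is bounded, it is a positive constant. Every slice of $S$, viewed in $u^\perp$, therefore meets one fixed ball. Thus $S$ contains points $tu+O(1)$ for all real $t$. As $S$ is closed and convex, $S+\mathbb Ru=S$. ∎
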